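# A Short Proof of the Linear Stability Theorem for SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Khanna gave a divergence criterion and a convergence criterion for linearized Sharpness-Aware Minimization (SAM). We prove both from first principles in about a page. Divergence comes from the variance that one training example injects into one coordinate, combined with the Cauchy–Schwarz inequality. Convergence is a triangle inequality, applied in coordinates where the update is symmetric. The argument removes a factor $nd^5$ from the original growth bound and avoids two steps of the original proof that are false in general. We also settle the case of equality in the divergence criterion: the criterion holds whenever the batch size is not half the sample size, and can fail when it is.

## 1 Introduction

An overparameterized model has many minima, and a stochastic optimizer can stay near only some of them. Linear stability analysis identifies these minima by replacing the loss with its quadratic approximation and following the second moment of the iterates [Wu et al., 2018; Ma and Ying, 2021]. Dexter et al. [2024] related the instability of stochastic gradient descent (SGD) to a *coherence measure* of the per-example Hessians. The main theorem of Chang and Khanna [2025, Theorem 3.2] extends this relation to SAM [Foret et al., 2021] and gives a complementary convergence criterion.

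Their proof estimates long products of noncommuting matrices. For divergence, it uses an induction in the Loewner order, removes the SAM factors from the products one at a time, compares Schatten norms, and imports a trace inequality from Dexter et al. For convergence, it uses a second induction with a binomial expansion. This note shows that none of these steps is needed.

**Contributions.**

- **Divergence from one example.** We follow a single scalar, the component of the iterate along the sharpest direction of the sharpest example. Coherence enters afterwards, through one application of Cauchy–Schwarz.
- **Convergence from the triangle inequality.** The second-moment map is the sum of a drift part of norm at most $(1-\epsilon)^2$ and a noise part of norm less than $\epsilon$.
- **The threshold itself.** The original growth bound is constant when the divergence criterion holds with equality, so it gives no divergence there. We prove divergence at equality outside a degenerate case, and give a counterexample in that case.

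The whole proof of the theorem is in Appendices C.1–C.3, and equality is treated in Appendix C.4. No result from the cited papers is assumed.

## 2 Background

**Linearized SAM.** Let $H_1,\dots,H_n$ be positive semidefinite (PSD) $d\times d$ matrices, not all zero. Let $H=\frac1n\sum_iH_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix a step size $\eta>0$, a batch size $B\in[n]$, a radius $\rho\ge0$ and a normalizing constant $\alpha>0$. Put

$$
P=I+\frac\rho\alpha H,\qquad p=\lambda_{\min}(P)=1+\frac\rho\alpha\lambda_d,\qquad c=\eta^2\Big(\frac1{nB}-\frac1{n^2}\Big).
$$

The model of Chang and Khanna is

$$
w_t=\hat J_tw_{t-1},\qquad \hat J_t=I-\frac\eta B\sum_{i=1}^n x_{t,i}H_iP,\qquad w_0\sim\mathcal N(0,I). \tag{1}
$$

Here the $x_{t,i}$ are Bernoulli$(B/n)$ variables, independent of each other and of $w_0$ (see Appendix A). We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

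**Stability criterion.** The dynamics *diverge* if $\mathbb E\|w_k\|^2\to\infty$ and *converge* if $\mathbb E\|w_k\|^2\to0$. Note that $\mathbb E\|w_k\|^2=\mathbb E\|\hat J_k\cdots\hat J_1\|_F^2$.

**Definition 1 (Coherence measure; Dexter et al., 2024).** Let $S$ be the $n\times n$ matrix with entries $S_{il}=\|H_i^{1/2}H_l^{1/2}\|_F$. Then

$$
\sigma=\frac{\lambda_{\max}(S)}{\max_i\|H_i\|}.
$$

**Definition 2 (Accumulated noise; Chang and Khanna, 2025).** For $y\in[n]^k$ let $G_y=(H_{y_1}P)\cdots(H_{y_k}P)$. Then

$$
N_k=c^k\sum_{y\in[n]^k}G_y^\top G_y .
$$

## 3 Main Results

### 3.1 Linear stability of SAM

Define

$$
\theta=c\Big(\frac{np\lambda_1}{\sigma}\Big)^2=\eta^2\Big(\frac nB-1\Big)\frac{p^2\lambda_1^2}{\sigma^2}.
$$

For $B<n$, the inequality $\theta\ge1$ is exactly the divergence condition of Chang and Khanna:

$$
\lambda_{\max}(H)\ \ge\ \frac\sigma\eta\Big(\frac nB-1\Big)^{-1/2}\Big(1+\frac\rho\alpha\lambda_{\min}(H)\Big)^{-1}. \tag{2}
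$$

**Theorem 3.1 (Linear stability of SAM).** The dynamics (1) satisfy the following.

1. **Divergence criterion.** For every $k\ge0$,
$$\mathbb E\|w_k\|^2\ge\theta^k.$$
In particular, SAM diverges when $\lambda_{\max}(H)$ exceeds the threshold in (2).

2. **Convergence criterion.** Suppose that, for some $\epsilon\in(0,1)$,
$$
\frac\epsilon\eta\le\lambda_i+\frac\rho\alpha\lambda_i^2\le\frac{2-\epsilon}\eta\quad\text{for all } i\in[d],\qquad\text{and}\qquad \epsilon^{-k}N_k\to0 .
$$
Then
$$\mathbb E\|w_k\|^2\le\sqrt d\,\|P\|_F\,(1-\epsilon+\epsilon^2)^k\longrightarrow0 .$$

Part 1 is proved in Appendix C.2 and part 2 in Appendix C.3.

**Discussion.** The condition $\epsilon^{-k}N_k\to0$ is the noise hypothesis of the original theorem, as specified in that paper's appendix. The lower bound obtained there is $\theta^k/(nd^5)$.

Both parts use the fact that, in the coordinates $z=P^{1/2}w$, the dynamics are SGD with Hessians $A_i=P^{1/2}H_iP^{1/2}$. Let $\mu$ be the largest eigenvalue of any $A_i$. The coin that decides whether this example is sampled makes the second moment along its top eigenvector at least $c\mu^2$ times its previous value. The other coins are independent of it and cannot cancel its effect. Coherence is needed only to check that $c\mu^2\ge\theta$.

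### 3.2 Behavior at the threshold

The original statement asks in words that the threshold be exceeded, but it displays the weak inequality (2). The next result covers the difference.

**Proposition 3.2.** Suppose equality holds in (2). Then $\mathbb E\|w_k\|^2$ grows exponentially, unless both of the following hold:

- $n=2B$;
- some vector $v\ne0$ satisfies $\hat J_tv=\pm v$ for every batch.

Moreover, whenever $n=2B$, and for all $\rho$ and $\alpha$, there is an instance with equality in (2) for which $\|w_k\|$ is constant.

**Discussion.** The criterion with "$\ge$" therefore holds for all $n\ne2B$. For $n=2B$ it needs the stated exception.

**Conclusion.** Both stability criteria for linearized SAM follow from a change of coordinates and elementary inequalities. The proof also shows that the coherence criterion detects instability only when a single example is already sharp enough to cause it.

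**Limitation.** Like the original theorem, these results concern mean-square behavior in the quadratic model, with SAM's normalization frozen at $\alpha$. We do not revisit the original paper's other results, such as those on random perturbations and ReLU networks.

## A Discussion of the sampling assumption

The main text of Chang and Khanna speaks of batches of size $B$. Their formal definition and their proofs use independent Bernoulli inclusion, as do Dexter et al.

The divergence criterion depends on this convention. Take $d=1$, $n=5$, $B=1$, Hessians $(3,1,1,1,1)$ and $\eta=1/P$. Then $\lambda_1=7/5$, $\sigma=7/3$ and $\theta=36/25>1$. If each step instead drew exactly one uniformly random example, the multiplier would be $-2$ with probability $1/5$ and $0$ otherwise. This would give $\mathbb Ew_k^2=(4/5)^k\to0$.

## B Related Work

**Coherence and stability.** The theorem is due to Chang and Khanna [2025], who build on the SGD analysis of Dexter et al. [2024]. The latter state their divergence criterion with a strict inequality. The original SAM proof eventually keeps only products that repeat one Hessian, so the role of a single example is implicit there. Our scalar recursion obtains that effect without forming any product.

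Chang and Khanna [2026] apply coherence to unlearning. Other stability conditions for stochastic SAM appear in Shin et al. [2023], Zhou et al. [2024] and Deng and Pang [2026]. We know of no other proof of the theorem considered here.

**Second-moment operators.** The recursion for the second-moment matrix is standard; see Ma and Ying [2021]. Mulayoff and Michaeli [2024] use the symmetry of this operator, together with a Perron–Frobenius-type theorem, to find the exact threshold of SGD with fixed-size batches. They also derive necessary conditions from test vectors. We borrow the symmetry in Appendix C.3 and the use of a test vector in Appendix C.4. We need neither their threshold nor the positivity of a top eigenvector.

**Standard tools.** Conjugating by the square root of a preconditioner is a familiar device; see Cohen et al. [2022, Appendix A.2]. We also claim no novelty for the inequality $n\lambda_1\le\lambda_{\max}(S)$ proved in (5). Bounds of this type are due to Kittaneh [2002] for two summands and to Popovici and Sebestyén [2006] for finite sums. It also follows by taking $k$-th roots in the trace inequality that the original proof imports.

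## C Proofs

### C.1 Change of coordinates

Put

$$
z_t=P^{1/2}w_t,\qquad A_i=P^{1/2}H_iP^{1/2}\succeq0,\qquad \xi_{t,i}=\eta\Big(\frac{x_{t,i}}B-\frac1n\Big).
$$

The $\xi_{t,i}$ are independent, with mean $0$ and variance $c$. Since $P$ commutes with $H$, the symmetric matrix $J=I-\eta HP$ equals $I-\frac\eta n\sum_iA_i$. Hence (1) becomes

$$
z_t=Y_tz_{t-1},\qquad Y_t=P^{1/2}\hat J_tP^{-1/2}=J-\sum_i\xi_{t,i}A_i. \tag{3}
$$

### C.2 Proof of the divergence criterion

**Growth along one direction.** Choose $j$ maximizing $\|A_j\|$, and put $\mu=\|A_j\|$. Let $u$ be a unit vector with $A_ju=\mu u$, and let $s_t=u^\top z_t$. By (3),

$$
s_t=r_t-\xi_{t,j}\,\mu\,s_{t-1},\qquad\text{where } r_t=u^\top\Big(J-\sum_{i\ne j}\xi_{t,i}A_i\Big)z_{t-1}.
$$

The variable $\xi_{t,j}$ is centered and independent of $(r_t,s_{t-1})$, so $\mathbb Es_t^2\ge c\mu^2\,\mathbb Es_{t-1}^2$. Also $\mathbb Es_0^2=u^\top Pu$ and $s_k^2\le(u^\top Pu)\|w_k\|^2$. Therefore

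$$
\mathbb E\|w_k\|^2\ge(c\mu^2)^k. \tag{4}
$$

**Comparison with coherence.** Let $q$ be a unit vector with $Hq=\lambda_1q$. Put $a_i=\|H_i^{1/2}q\|$, so that $\|a\|^2=n\lambda_1$. By Cauchy–Schwarz,

$$
(n\lambda_1)^2=\sum_{i,l}\big\langle H_i^{1/2}q,\ (H_i^{1/2}H_l^{1/2})\,H_l^{1/2}q\big\rangle\le\sum_{i,l}a_iS_{il}a_l\le\lambda_{\max}(S)\,n\lambda_1. \tag{5}
$$

Since $\|H_i\|=\|P^{-1/2}A_iP^{-1/2}\|\le\mu/p$, it follows that

$$
n\lambda_1\le\lambda_{\max}(S)=\sigma\max_i\|H_i\|\le\sigma\mu/p.
$$

Thus $c\mu^2\ge\theta$, and (4) proves part 1. ∎

### C.3 Proof of the convergence criterion

Let $\Sigma_t=\mathbb E[z_tz_t^\top]$. By (3), $\Sigma_0=P$ and $\Sigma_t=\mathcal T(\Sigma_{t-1})$, where

$$
\mathcal T(X)=\mathbb E[Y_1XY_1]=JXJ+\mathcal K(X),\qquad \mathcal K(X)=c\sum_iA_iXA_i .
$$

Give the space of $d\times d$ matrices the Frobenius inner product. Then $\mathcal K$ and $\mathcal T$ are self-adjoint, because $J$ and the $A_i$ are symmetric. Any map $X\mapsto MXM^\top$ has norm at most $\|M\|^2$.

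The operator $\mathcal K^k$ is $c^k$ times the sum of these maps over $y\in[n]^k$, with $M=A_{y_1}\cdots A_{y_k}=P^{1/2}G_yP^{-1/2}$. Using self-adjointness and $P\succeq I$,

$$
\|\mathcal K\|^k=\|\mathcal K^k\|\le\|P\|\,c^k\sum_y\|G_y\|_F^2=\|P\|\operatorname{Tr}N_k=o(\epsilon^k). \tag{6}
$$

So $\|\mathcal K\|<\epsilon$. The eigenvalue hypothesis says that $\|J\|\le1-\epsilon$. By the triangle inequality,

$$
\|\mathcal T\|\le(1-\epsilon)^2+\epsilon=1-\epsilon+\epsilon^2<1 .
$$

Finally,

$$
\mathbb E\|w_k\|^2\le\operatorname{Tr}\Sigma_k\le\sqrt d\,\|\Sigma_k\|_F\le\sqrt d\,\|P\|_F\|\mathcal T\|^k .
$$

This completes the proof of Theorem 3.1. ∎

### C.4 Proof of Proposition 3.2

We have $\mathcal T^k(X)=\mathbb E[MXM^\top]$ with $M=P^{1/2}\hat J_k\cdots\hat J_1P^{-1/2}$. As in (6), this gives $\|\mathcal T\|^k\le\|P\|\,\mathbb E\|w_k\|^2$. So growth is exponential unless $\|\mathcal T\|\le1$.

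Suppose $\|\mathcal T\|\le1$, and take $j,\mu,u$ from Appendix C.2. Then

$$
1\ge\langle uu^\top,\mathcal T(uu^\top)\rangle=(u^\top Ju)^2+c\sum_i(u^\top A_iu)^2\ge c\mu^2\ge\theta=1 .
$$

Equality holds throughout. Since the $A_i$ are PSD, $A_iu=0$ for all $i\ne j$. Next, $0=u^\top Ju=1-\eta\mu/n$, and so $1=c\mu^2=n/B-1$. Hence $n=2B$ and $Y_tu=(1-2x_{t,j})u=\pm u$. Take $v=P^{-1/2}u$.

For the example, let $n=2B$, $d=1$, $H_1=n$, $H_i=0$ for $i>1$, and $\eta=(1+\rho/\alpha)^{-1}$. Then $\lambda_1=\sigma=\theta=1$ and $\hat J_t=1-2x_{t,1}=\pm1$. ∎

### C.5 The auxiliary estimates of the original proof

Nothing above depends on this subsection. The appendix of Chang and Khanna lists five intermediate estimates alongside the two criteria. For completeness, we prove the two that are true and refute the other three.

Write $M_k=J^{2k}+N_k$ for $k\ge1$, and $Q_k=\mathbb E[\hat J_k^\top\cdots\hat J_1^\top\hat J_1\cdots\hat J_k]$. With $\mathcal L(X)=c\sum_iPH_iXH_iP$, we have

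$$
Q_0=I,\qquad Q_k=JQ_{k-1}J+\mathcal L(Q_{k-1}),\qquad N_k=\mathcal L^k(I).
$$

**(a) The bound $Q_k\succeq M_k$ is true.** The recursion expands $Q_k$ into $2^k$ PSD terms, two of which are $J^{2k}$ and $N_k$.

**(b) The bound $\operatorname{Tr}M_k\ge\theta^k/(nd^5)$ is true, even without the denominator.** The matrix $H_jP$ is similar to $A_j$, so

$$
\operatorname{Tr}N_k\ge c^k\|(H_jP)^k\|_F^2\ge(c\mu^2)^k\ge\theta^k.
$$

**(c) The bound $Q_k\preceq\sum_{r=0}^k\binom kr(1-\epsilon)^{2(k-r)}N_r$ is false.** The original convergence proof rests on this bound.

Take $d=2$, $n=2B$, $\eta=1$ and $\epsilon=\frac12$. Choose a diagonal $H\succ0$ with $HP=\operatorname{diag}(\frac12,\frac32)$. Let $H_i=H+(-1)^i\delta\mathbf 1\mathbf 1^\top$, with $\delta>0$ small enough that these matrices are PSD. Both convergence hypotheses hold for large $n$, because $\operatorname{Tr}N_k\le(c\sum_i\|H_iP\|_F^2)^k$ and $c=n^{-2}$.

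Here $J=\operatorname{diag}(\frac12,-\frac12)$ and $N_1=cnP(H^2+2\delta^2\mathbf 1\mathbf 1^\top)P$. At $k=2$, the right side minus the left side is $\frac14N_1-JN_1J$. This matrix has zero diagonal and a nonzero off-diagonal entry, so it is not PSD.

**(d) The bound $\operatorname{Tr}N_k\le\eta^{2k}(\frac1B-\frac1n)^kd^{3k+1/2}n^{4k}\lambda_{\max}(PH)^{4k}\sigma_{\rm SAM}^{-2k}$ is false.** Here $\sigma_{\rm SAM}$ is the coherence measure of the $A_i$.

Take $B<n$ and replace $(H_i,\eta,\rho)$ by $(\kappa H_i,\eta/\kappa,\rho/\kappa)$. The left side is positive and unchanged, while the right side is multiplied by $\kappa^{2k}$. Let $\kappa\to0$.

**(e) The bound $\operatorname{Tr}M_k\ge c^kp^{2k}\sum_y\|H_{y_1}\cdots H_{y_k}\|_F^2$ is false.** The original divergence proof uses this bound to remove the factors $P$.

In $\mathbb R^2\oplus\mathbb R^m$, let $h_0=(1,1,0)$ and $h_i=\tau(2b,-b,e_i)$ for $i\in[m]$, where $\tau=1/10$ and $b=m^{-1/4}$. Let $D=\operatorname{diag}(1,2,1,\dots,1)$. For $H_i=h_ih_i^\top$ and symmetric $X$, define

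$$
F(X)=\sum_{i,j,l=0}^m\|H_iXH_jXH_lX\|_F^2=\sum_{i,j,l=0}^m\|h_i\|^2\,(h_i^\top Xh_j)^2\,(h_j^\top Xh_l)^2\,\|Xh_l\|^2 .
$$

The terms with $j=0$ and $i,l\ge1$ give $F(I)\ge\tau^8m$. Since $h_0^\top Dh_i=0$ for $i\ge1$,

$$
F(D)=810+\tau^{12}m\,(1+5b^2)(1+8b^2)(37+12b^2)^2 .
$$

Because $37^2\tau^4<1$, we can fix $m$ large enough that $F(D)<F(I)$.

It remains to make $P$ a multiple of $D$. Choose $\beta$ so large that $R=\beta D-I-\sum_{i=0}^mH_i$ is PSD, and append $\ell$ further Hessians equal to $R/\ell$. Set $n=m+1+\ell$, $B=1$ and $\eta=\rho/\alpha=n$. Then $P=\beta D$, $p=\beta$ and $c=n-1$, while $J$ does not depend on $\ell$.

Divide the claimed bound at $k=3$ by $c^3p^6$ and let $\ell\to\infty$. The term from $\operatorname{Tr}J^6$ tends to zero, and products containing an appended Hessian contribute $O(1/\ell)$ in total. The limit is $F(D)\ge F(I)$, a contradiction.
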